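# A Short Convergence Proof for the Hybrid Proximal and Conditional Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

To fit low-rank Hawkes processes, Du, Wang, He and Song update one block of variables by a proximal step and another by linear minimization. Their main theorem bounds the error after $k$ iterations by $4LD_1/(k(k+1))+2LD_2/(k+1)$. Its proof follows the two blocks separately and quotes two outside results. We prove the theorem from one observation and a three-line inequality that telescopes. The observation is that the two updates jointly minimize one convex model, which already contains the telescoping terms. The proof quotes no lemma, allows arbitrary norms and Bregman distances, and gives a slightly smaller bound. Separately, we construct a domain on which the Hawkes objective satisfies the hypotheses of the theorem.

## 1 Introduction

Estimating a matrix that is both nonnegative and of low rank calls for two kinds of computation. Nonnegativity is cheap to enforce by projection, whereas the nuclear norm is cheap to handle by linear minimization. Du et al. [1] assign these tasks to two blocks of variables and couple them by accelerated averaging. Their main result [1, Theorem 2] says that the first block contributes $O(1/k^2)$ to the error and the second $O(1/k)$.

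Their proof takes nine numbered displays and one further long chain of estimates, and it relies on a quoted proximal inequality and a quoted lemma on recursions. This raises two questions: (1) *can the two updates be analyzed as one*, and (2) *can the resulting estimates simply be added up*. We answer both affirmatively. Theorem 2 below is the theorem of [1], with the generality and the constants of its appendix. Its proof uses only the elementary inequalities of Section 2.

Theorems 1 and 3 play no part in that proof. They connect it to the Hawkes problem and to the pseudocode of [1], which differs in two places from the iteration analyzed there.

**Related Work.** Our argument descends from Tseng's analysis [2] of the accelerated method of Auslender and Teboulle [3]. From it we take the partial linearization and the quadratic weights. Our minimality observation is a form of the three-point inequality of Chen and Teboulle [4], and we prove it in place. Lan [5] analyzes the same averaging with linear minimization alone. Gutman and Peña [6] view conditional gradient as a proximal method with zero reference function, and Dvurechensky et al. [7] view it as an inexact proximal method. A model with a proximal term in only one block appears in Malitsky and Ochs [8]. Other hybrids are studied in [9, 10], and [11] gives a recent common $O(1/k)$ proof for conditional gradient and ball-constrained steps. We know of no earlier proof of the two-block theorem besides that of [1].

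## 2 Background on Smoothness and Bregman Distances

We write points of a product of two finite-dimensional normed spaces as $X=[X_1;X_2]$, with $\|X\|^2=\|X_1\|^2+\|X_2\|^2$. Let $\Omega=\Omega_1\times\Omega_2$ be convex. If $f$ is convex and $\nabla f$ is $L$-Lipschitz on $\Omega$, then for $U,Z\in\Omega$,

$$0\le f(Z)-f(U)-\langle\nabla f(U),Z-U\rangle\le \tfrac L2\|Z-U\|^2. \tag{1}$$

Let $\omega$ be 1-strongly convex on $\Omega_1$. Wherever $\omega$ is differentiable at $X_1$, its Bregman distance satisfies

$$V(Z,X):=\omega(Z_1)-\omega(X_1)-\langle\nabla\omega(X_1),Z_1-X_1\rangle\ge\tfrac12\|Z_1-X_1\|^2. \tag{2}$$

Thus $V$ takes whole points as arguments but ignores their second blocks.

## 3 Low Rank Hawkes Estimation

This section describes the motivating problem. A reader interested only in the convergence proof can go to Section 4.

### 3.1 Convex Formulation

Let $X_1=[\Lambda_0;A]$ collect the $m\times n$ matrices of base intensities and excitation weights, and put $w_{u,i}=(\Lambda_0(u,i),A(u,i))^\top$. Let $\mathcal O$ be the set of observed user-item pairs, each with at least one event in $[0,T]$. The averaged negative log-likelihood is

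$$h(X_1)=\frac1{|\mathcal O|}\sum_{(u,i)\in\mathcal O}\Big(w_{u,i}^\top\psi^{u,i}-\sum_j\log w_{u,i}^\top\phi_j^{u,i}\Big). \tag{3}$$

Here $j$ runs over the events of the pair. The data vectors $\psi^{u,i},\phi_j^{u,i}\in\mathbb R_+^2$ have first coordinates $T$ and $1$ respectively, and $\phi_1^{u,i}=(1,0)^\top$. For $\lambda,\beta>0$ let $\Psi([B;C])=\lambda\|B\|_*+\beta\|C\|_*$. The estimation problem is

$$\mathrm{OPT}=\min_{X_1\ge0}\ h(X_1)+\Psi(X_1). \tag{4}$$

With $\rho>0$ and the Frobenius norm, Du et al. relax it to

$$\widehat{\mathrm{OPT}}=\min_{X_1\ge0,\,X_2}F(X):=f(X)+\Psi(X_2),\qquad f(X)=h(X_1)+\rho\|X_1-X_2\|^2. \tag{5}$$

### 3.2 Bounded Formulation

The analysis in [1] assumes a Lipschitz gradient and a bounded second block. Neither holds on the whole domain of (5); the difficulty caused by the logarithm is discussed by He et al. [12]. Both can be arranged without changing the solutions. Let $\nu$ be the average number of events per observed pair, and set

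$$\Omega_1=\{X_1:\ 0\le X_1\le R\text{ entrywise},\ \Lambda_0(u,i)\ge\epsilon\text{ on }\mathcal O\},\qquad \Omega_2=\{[B;C]:\ \|B\|_*,\|C\|_*\le R\}.$$

**Theorem 1.** *Suppose $0<\epsilon\le1/(T+\lambda|\mathcal O|)$ and $R\ge\nu/\min(\lambda,\beta)+\sqrt{\nu/(2\rho)}$. Then (5) has a minimizer, every minimizer lies in $\Omega_1\times\Omega_2$, and on this set $\nabla f$ is Lipschitz with constant*

$$L=4\rho+\frac1{\epsilon^2|\mathcal O|}\max_{(u,i)\in\mathcal O}\sum_j\|\phi_j^{u,i}\|^2.$$

The proofs of all three theorems are in the Appendix.

## 4 The Hybrid Method

### 4.1 General Formulation

As in the appendix of [1], consider any problem

$$\min_{X\in\Omega_1\times\Omega_2}F(X):=f(X)+\Psi(X_2) \tag{6}$$

with a minimizer $X^*$, where $\Omega$, $f$ and $\omega$ are as in Section 2 and $\Psi:\Omega_2\to\mathbb R$ is convex. The set $\Omega_1$ may be unbounded.

> **Algorithm 1.** Choose $Y^0=X^0\in\Omega$. For $k=1,2,\dots$, put $\delta_k=2/(k+1)$ and $\eta_k=1/(L\delta_k)$, and compute
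>
> 1. $U^{k-1}=(1-\delta_k)Y^{k-1}+\delta_kX^{k-1}$;
> 2. $X_1^k\in\operatorname{argmin}_{Z_1\in\Omega_1}\{\eta_k\langle\nabla_1f(U^{k-1}),Z_1\rangle+V(Z,X^{k-1})\}$;
> 3. $X_2^k\in\operatorname{argmin}_{Z_2\in\Omega_2}\{\langle\nabla_2f(U^{k-1}),Z_2\rangle+\Psi(Z_2)\}$;
> 4. $Y^k=(1-\delta_k)Y^{k-1}+\delta_kX^k$.

Steps 2 and 3 are the updates analyzed in [1, (13)–(14)]. As there, the iteration is assumed to be well defined: the minima are attained and $\omega$ is differentiable at each $X_1^k$. Ties may be broken arbitrarily.

### 4.2 Convergence Analysis

Let $D_1=V(X^*,X^0)$ and $D_2=\sup_{x,y\in\Omega_2}\|x-y\|^2$. These are the constants of [1].

**Theorem 2.** *For every $k\ge1$, Algorithm 1 satisfies*

$$F(Y^k)-F(X^*)\le\frac{4LD_1+2LkD_2}{(k+1)^2}\le\frac{4LD_1}{k(k+1)}+\frac{2LD_2}{k+1}. \tag{7}$$

The idea is to merge steps 2 and 3 into one minimization and subtract $V(\cdot,X^k)$ from its objective. The result is still convex and is still minimized at $X^k$. Its value at $X^k$ absorbs the smoothness error of the first block, and its value at $X^*$ is at most a difference that telescopes.

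**Remark.** On the domain of Theorem 1, (7) bounds $F(Y^k)-\widehat{\mathrm{OPT}}$. Passing to problem (4) costs an additive term, because the equality $\widehat{\mathrm{OPT}}=\mathrm{OPT}$ of [1, Theorem 1] holds for no finite $\rho$. Indeed, a solution $W$ of (4) is nonzero, so for small $t>0$,

$$F([W;(1-t)W])=\mathrm{OPT}-t\Psi(W)+\rho t^2\|W\|^2<\mathrm{OPT}.$$

On the other hand, $\Psi$ is $c$-Lipschitz with $c^2=(\lambda^2+\beta^2)\min(m,n)$. With $d=\|X_1-X_2\|$, this gives

$$h(X_1)+\Psi(X_1)\le F(X)+cd-\rho d^2\le F(X)+c^2/(4\rho).$$

Hence the error of $Y_1^k$ in (4) is at most the bound (7) plus $c^2/(4\rho)$.

### 4.3 The Printed Subroutines

The pseudocode of [1] centers the projection at $U_1^{k-1}$ and scales the rank-one directions by a line search. The proof in [1] treats neither feature. Restricted to the domain of Theorem 1, these updates read as follows.

> 2′. $X_1^k$ is the Euclidean projection of $U_1^{k-1}-\eta_k\nabla_1f(U^{k-1})$ onto $\Omega_1$.
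>
> 3′. Let $(u_1,v_1)$ and $(u_2,v_2)$ be top singular pairs of the two matrices in $-\nabla_2f(U^{k-1})$, and let $S=\{[\alpha_1u_1v_1^\top;\alpha_2u_2v_2^\top]:0\le\alpha_1,\alpha_2\le R\}$. Then $X_2^k$ minimizes $\rho\|Y_1^{k-1}-(1-\delta_k)Y_2^{k-1}-\delta_kZ_2\|^2+\delta_k\Psi(Z_2)$ over $Z_2\in S$.

**Theorem 3.** *In the setting of Theorem 1, let $D$ be the squared diameter of $\Omega$. With steps 2′ and 3′ in place of steps 2 and 3, we have $F(Y^k)-\widehat{\mathrm{OPT}}\le10LD/(k+1)$ for all $k\ge1$.*

This is the bound of [1] with the problem-dependent constant $D_2$ taken to be $5D$. We make no claim on the unrestricted domain of (5), where the constant $L$ defining the step size does not exist.

## 5 Comparison

### 5.1 Other Arguments

**The original proof** [1] derives one optimality inequality per block and recombines them by adding and subtracting gradient terms. It then restores $\Psi$ in a separate computation and invokes a lemma to solve the recursion.

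**Perturbed Fenchel duality** [6] handles both kinds of update through conjugate functions and averaged dual sequences. It requires $\delta_k=\eta_k/\sum_{i\le k}\eta_i$. Algorithm 1 violates this at $k=2$, where the two sides are $2/3$ and $3/5$, so that theory does not apply as stated.

**Inexact proximal analysis** [7] treats linear minimization as an approximate proximal step. It needs a Bregman distance on that block, an estimate of the approximation error, and a convergence proof that tracks the error.

### 5.2 Results

*What has been removed?* Our proof makes one comparison, between $X^k$ and $X^*$. It has no blockwise gradient estimates, separate accounting for $\Psi$, dual variables, inexact steps or recursion lemma. When $\Omega_2$ is a point, it reduces to a compact form of Tseng's argument, and we claim no new mechanism for acceleration. The gain is that the second block costs one additive term and no additional step.

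*Why do the weights matter?* The standard recursion lemma [5, Lemma 1] weights the $i$-th inequality by $i(i+1)$. Applied to [1, (18)], it produces $\sum_i\frac{i}{i+1}(V_{i-1}-V_i)$, where $V_i=V(X^*,X^i)$. These coefficients increase, so the sum does not telescope, and the passage to [1, (19)] needs a further argument. With weights $(i+1)^2$ the coefficients are constant.

*Does the center of the projection matter?* It does for the constants of Theorem 2. Take $f(x)=x/100$ on $\Omega_1=[0,\infty)$ with no second block, and let $L=1$, $\omega(x)=x^2/2$ and $X^0=1$. Under step 2′, the decrements $s_k=Y^{k-1}-Y^k$ satisfy $s_1=1/100$ and

$$s_k\le\frac{2(k-2)}{(k+1)^2}\,s_{k-1}+\frac1{100}\qquad(k\ge2).$$

The coefficient lies in $[0,\frac12]$, so $s_k\le1/50$ and $Y^{25}\ge1/2$. The error at $k=25$ is therefore at least $1/200$, whereas the right side of (7) is $1/325$. So the constants in the appendix of [1] must refer to step 2.

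## 6 Conclusions

The hybrid method minimizes one convex model per iteration. Comparing the values of this model at the new iterate and at the optimum, and summing, gives the full convergence theorem of Du et al. With explicit bounds on the variables, the theorem applies to the penalized Hawkes problem, and the printed subroutines keep the $O(1/k)$ rate.

## 7 Appendix

**Theorem 1.** *For the stated $\epsilon$, $R$ and $L$, problem (5) has a minimizer, every minimizer lies in $\Omega$, and $\nabla f$ is $L$-Lipschitz on $\Omega$.*

*Proof.* With $-\log0=+\infty$, the function $F$ is lower semicontinuous. Its two penalties together grow at least linearly in $\|X\|$, while $h$ decreases at most logarithmically. So a minimizer $X^*$ exists.

For the upper bounds we use scaling, as for the analogous bound in [12]. The derivative of $t\mapsto F(tX^*)$ vanishes at $t=1$, that is,

$$\frac1{|\mathcal O|}\sum_{(u,i)\in\mathcal O}(w^*_{u,i})^\top\psi^{u,i}+\Psi(X_2^*)+2\rho\|X_1^*-X_2^*\|^2=\nu.$$

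All three terms are nonnegative. Hence both matrices in $X_2^*$ have nuclear norm at most $\nu/\min(\lambda,\beta)$, and $\|X_1^*-X_2^*\|\le\sqrt{\nu/(2\rho)}$. In particular, every entry of $X_1^*$ is at most $R$.

For the lower bound, fix $(u,i)\in\mathcal O$ and add $t>0$ both to $\Lambda_0^*(u,i)$ and to the corresponding entry of $X_2^*$. The quadratic penalty is unchanged, and $\Psi$ increases by at most $\lambda t$. Letting $t\downarrow0$ and keeping only the first event in the derivative of (3), we get

$$0\le\lambda+\frac{T-1/\Lambda_0^*(u,i)}{|\mathcal O|}.$$

Thus $\Lambda_0^*(u,i)\ge\epsilon$.

Finally, the Hessian of $h$ is block diagonal with blocks $|\mathcal O|^{-1}\sum_j\phi_j\phi_j^\top/(w^\top\phi_j)^2$, and $w^\top\phi_j\ge\epsilon$ on $\Omega$. The Hessian of the quadratic penalty has norm $4\rho$. $\square$

**Theorem 2.** *For every $k\ge1$, Algorithm 1 satisfies $F(Y^k)-F(X^*)\le(4LD_1+2LkD_2)/(k+1)^2$.*

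*Proof.* Subtract a constant from $f$ so that $F(X^*)=0$. Fix $k$, write $U=U^{k-1}$, and define

$$\begin{aligned}\ell(Z)&=f(U)+\langle\nabla f(U),Z-U\rangle+\Psi(Z_2),\\ M(Z)&=\eta_k\ell(Z)+V(Z,X^{k-1})-V(Z,X^k).\end{aligned} \tag{8}$$

Both functions are convex, since the terms $\omega(Z_1)$ cancel in $M$. Steps 2 and 3 say that $X^k$ minimizes $M+V(\cdot,X^k)$ over $\Omega$. At $Z=X^k+t(X^*-X^k)$ with $t\downarrow0$, this gives

$$0\le M(Z)+V(Z,X^k)-M(X^k)\le t\big(M(X^*)-M(X^k)\big)+o(t),$$

so $M(X^k)\le M(X^*)$. Therefore

$$\begin{aligned}(k+1)^2F(Y^k)&\le(k+1)^2\ell(Y^k)+2L\|X^k-X^{k-1}\|^2\\ &\le(k^2-1)\,\ell(Y^{k-1})+4L\,M(X^k)+2LD_2\\ &\le(k^2-1)F(Y^{k-1})+4L\big(V(X^*,X^{k-1})-V(X^*,X^k)\big)+2LD_2.\end{aligned} \tag{9}$$

The first line is (1) with $Y^k-U=\delta_k(X^k-X^{k-1})$. The second uses convexity of $\ell$, the identity $(k+1)^2\delta_k=4L\eta_k$, and (2). The third uses $M(X^k)\le M(X^*)$ and $\ell\le F$.

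Adding (9) over iterations $1,\dots,k$ gives

$$(k+1)^2F(Y^k)+\sum_{i=1}^{k-1}F(Y^i)+4LV(X^*,X^k)\le4LD_1+2LkD_2,$$

and every term on the left is nonnegative. $\square$

**Theorem 3.** *In the setting of Theorem 1, steps 2′ and 3′ give $F(Y^k)-\widehat{\mathrm{OPT}}\le10LD/(k+1)$.*

*Proof.* We show that $X^k$ is an approximate linear minimizer, as in Jaggi's analysis [13]. Normalize $F(X^*)=0$, take $U$ and $\ell$ as in (8), and write $p=\nabla f(U)$ and $\delta=\delta_k$. Optimality of the projection gives

$$\langle p_1,X_1^k-X_1^*\rangle\le L\delta\langle U_1-X_1^k,X_1^k-X_1^*\rangle\le L\delta D.$$

By duality of the nuclear and spectral norms, $S$ contains a minimizer of $\langle p_2,\cdot\rangle+\Psi$ over $\Omega_2$. By first-order optimality in step 3′, $X_2^k$ minimizes $\langle q,\cdot\rangle+\Psi$ over $S$, where $q=2\rho(Y_2^k-Y_1^{k-1})$. Since $p_2=2\rho(U_2-U_1)$ and $L\ge4\rho$,

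$$\|q-p_2\|=2\rho\delta\,\|(X_2^k-X_2^{k-1})+(X_1^{k-1}-Y_1^{k-1})\|\le L\delta\sqrt D.$$

So $X_2^k$ minimizes $\langle p_2,\cdot\rangle+\Psi$ over $\Omega_2$ up to an error $L\delta D$. Adding the two blocks yields $\ell(X^k)\le\ell(X^*)+2L\delta D\le2L\delta D$.

The first line of (9) depends only on steps 1 and 4, so it still holds. With convexity of $\ell$ and $\ell\le F$, it gives

$$(k+1)^2F(Y^k)\le(k^2-1)F(Y^{k-1})+2(k+1)\ell(X^k)+2LD\le(k^2-1)F(Y^{k-1})+10LD.$$

Summing as before gives $(k+1)^2F(Y^k)\le10LDk$. $\square$
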